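# Local Boundedness of Premonotone Operators and Its Converse

Claude

*Autonomous unpublished manuscript*

We prove that a premonotone operator $T$ on a Banach space and its least error function $\sigma_T$ are locally bounded on the core of the convex hull of the domain. This strengthens a theorem of Alizadeh, Hadjisavvas and Roohi (J. Convex Analysis 19 (2012) 49–61). In P-convex spaces, which include all uniformly convex and all uniformly smooth spaces, we obtain an exact converse. If $T$ is maximal $\sigma$-monotone, with $\sigma$ arbitrary, then the closure of its domain is convex, and the points of this closure at which both $T$ and $\sigma_T$ are locally bounded are exactly the interior points of the domain. Both conclusions can fail for an equivalent norm on Hilbert space.

*Keywords:* Premonotone operator, locally bounded operator, convexity of the domain, P-convex space

*2020 Mathematics Subject Classification:* 47H05, 47H04, 46B20

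## 1. Introduction

The points at which a maximal monotone operator $T$ on a Banach space is locally bounded are closely tied to the geometry of its domain $D(T)$. Rockafellar [13] showed that $\operatorname{int}\operatorname{co}D(T)=\operatorname{int}D(T)$ and that $T$ is locally bounded on this set. For versions involving the core, see [7, 15, 16]. Veselý's theorem [12, Theorem 1.14] says that $T$ is locally bounded at no other point of $\overline{D(T)}$, provided $\overline{D(T)}$ is convex. This convexity is automatic in reflexive spaces [14]. It can fail in $c_0$, as Boţ [8] showed by building on a construction of Yang [17].

Iusem, Kassay and Sosa [10] introduced premonotone operators and proved their local boundedness on $\operatorname{int}D(T)$ in finite dimensions. Alizadeh, Hadjisavvas and Roohi [3] extended this to Banach spaces by means of a theorem on bifunctions. They also proved a converse for maximal $\sigma$-monotone operators under two assumptions: $\overline{D(T)}$ is convex, and $\sigma$ is defined and upper semicontinuous on it. Later work includes [4, 5] and a local boundedness theorem at interior points for $\theta$-monotone bifunctions [1]. To our knowledge, neither assumption of the converse has been removed or shown to be needed.

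After collecting some tools in Section 2, we strengthen both directions in Section 3. In every Banach space, we remove the hypothesis of boundedness from below from the bifunction theorem [3, Theorem 3.8]. We also show that a premonotone operator $T$ and its least error function $\sigma_T$ are both locally bounded on $\operatorname{core}\operatorname{co}D(T)$, and that this set equals $\operatorname{int}D(T)$ when $T$ is maximal $\sigma$-monotone.

Our main results, Theorems 3.5 and 3.6, concern a maximal $\sigma$-monotone operator on a P-convex space, with no regularity or boundedness imposed on $\sigma$. We prove that $\overline{D(T)}$ is convex and that
$$\operatorname{core}\operatorname{co}D(T)=\operatorname{int}D(T)=\{x\in\overline{D(T)}: T\text{ and }\sigma_T\text{ are locally bounded at }x\}.$$

Section 4 shows that the condition on $\sigma_T$ cannot be omitted, even in the plane. It also shows that, unlike in the monotone case, reflexivity is not enough. The main results hold for all norms on Hilbert space with distortion less than $\sqrt2$, and they fail for some norms with distortion arbitrarily close to $\sqrt2$.

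Throughout, $X$ is a real Banach space, and operators $T:X\to2^{X^*}$ have nonempty graph $\operatorname{gr}(T)$. We write $\operatorname{co}$ for the convex hull and $\operatorname{core}$ for the algebraic interior. An operator or function is *locally bounded* at $x_0\in X$ if its values on the part of its domain in some neighborhood of $x_0$ form a bounded set. For $b=(y,y^*)$ and $c=(z,z^*)$ in $X\times X^*$, put
$$q(b)=\langle y^*,y\rangle,\qquad [b,c]=\langle y^*,z\rangle+\langle z^*,y\rangle .$$
Thus $q(b-c)=q(b)+q(c)-[b,c]$.

## 2. σ-Monotone operators and averages

The following notions come from [3, 10].

**Definition 2.1.** Let $\sigma:D(T)\to\mathbb R_+$. The operator $T$ is *$\sigma$-monotone* if
$$\langle y^*-x^*,y-x\rangle\ge-\min\{\sigma(x),\sigma(y)\}\|y-x\|\quad\text{for all }(x,x^*),(y,y^*)\in\operatorname{gr}(T).\tag{1}$$
It is *premonotone* if (1) holds for some $\sigma$. A $\sigma$-monotone operator is *maximal $\sigma$-monotone* if no proper extension of it is $\sigma'$-monotone for an extension $\sigma'$ of $\sigma$.

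For $x\in D(T)$, let $\sigma_T(x)$ be the infimum of those $a\ge0$ for which $\langle y^*-x^*,y-x\rangle\ge-a\|y-x\|$ whenever $x^*\in T(x)$ and $(y,y^*)\in\operatorname{gr}(T)$. Then $T$ is $\sigma$-monotone exactly when $\sigma_T\le\sigma$. Maximal extensions exist by Zorn's lemma.

**Lemma 2.2.** *Let $T$ be maximal $\sigma$-monotone, $(x,x^*)\in X\times X^*$ and $s\geq0$. If*
$$\langle y^*-x^*,y-x\rangle\ge-\min\{s,\sigma(y)\}\|y-x\|\quad\text{for all }(y,y^*)\in\operatorname{gr}(T),\tag{2}$$
*then $x\in D(T)$.*

**Proof.** Otherwise, adjoining $(x,x^*)$ and setting $\sigma(x)=s$ contradicts maximality. □

By a *measure* we always mean a nonnegative, finitely supported measure, carried by $\operatorname{gr}(T)$ unless stated otherwise. The variables of integration are $b=(y,y^*)$ and $b'=(y',y'^*)$. We write $|\mu|$ for the mass of $\mu$ and put $b_\mu=(u_\mu,u_\mu^*)=\int b\,d\mu$. Expanding $q(b-b')$ gives the identity that underlies the Debrunner–Flor theorem [9]:
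$$\frac12\iint q(b-b')\,d\mu\,d\mu=|\mu|\int q\,d\mu-q(b_\mu).\tag{3}$$

The next two lemmas are standard; compare [15] and [2, 7], respectively.

**Lemma 2.3.** *Let $Z$ be a Banach space, $k:Z\to\mathbb R$ a continuous convex function with conjugate $k^*$, and $(z_i,a_i)_{i\in I}$ a nonempty family in $Z\times\mathbb R$. Suppose that $a+k(z)\ge0$ for every $(z,a)$ in the convex hull of the family. Then there is $z^*\in Z^*$ such that $a_i-\langle z^*,z_i\rangle\ge k^*(-z^*)$ for all $i$.*

**Proof.** Separate the convex hull from the open convex set $\{(z,a):a<-k(z)\}$. The latter projects onto $Z$, so the hyperplane is the graph of a function $\langle z^*,\cdot\rangle+\gamma$. This function majorizes $-k$, whence $\gamma\ge k^*(-z^*)$, and its value at $z_i$ is at most $a_i$. □

**Lemma 2.4.** *If $(C_n)$ is an increasing sequence of closed convex subsets of $X$ and $x_0\in\operatorname{core}\bigcup_nC_n$, then $x_0\in\operatorname{int}C_n$ for some $n$.*

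**Proof.** We may assume $x_0=0\in C_1$. Then $X=\bigcup_n nC_n$, so by Baire's theorem some $C_n$ has an interior point $p$. There are $t>0$ and $m\ge n$ with $-tp\in C_m$, and convexity gives $0\in\operatorname{int}C_m$. □

**Definition 2.5 ([11]).** The space $X$ is *P-convex* if there are $N\ge2$ and $\delta>0$ such that $\min_{i\ne j}\|x_i-x_j\|\le2-\delta$ for all unit vectors $x_1,\dots,x_N$.

Kottman [11] proved that P-convex spaces are reflexive, and that uniformly convex spaces and uniformly smooth spaces are P-convex. Finite-dimensional spaces are P-convex by compactness.

**Remark 2.6.** Suppose $|\cdot|\le\|\cdot\|\le\beta|\cdot|$ for a Hilbert norm $|\cdot|$ and some $\beta<\sqrt2$. Then $X$ is P-convex. Indeed, unit vectors of $X$ satisfy $\sum_{i<j}|x_i-x_j|^2\le N^2$. Hence $\min_{i\neq j}\|x_i-x_j\|\le\beta\sqrt{2N/(N-1)}$, which is less than $2$ for large $N$.

## 3. Local boundedness and its converse

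We begin with bifunctions. As in [3], $F:C\times C\to\mathbb R$ is *$\sigma$-monotone*, where $\sigma:C\to\mathbb R_+$, if
$$F(x,y)+F(y,x)\le\min\{\sigma(x),\sigma(y)\}\|x-y\|\quad\text{for all }x,y\in C.$$
For a bifunction, local boundedness at $(x_0,y_0)$ means boundedness from above on a neighborhood of that point in $C\times C$.

**Theorem 3.1.** *Let $C\subseteq X$ and let $F:C\times C\to\mathbb R$ be $\sigma$-monotone. Suppose that each $F(x,\cdot)$ is lower semicontinuous on $C$ and quasiconvex on convex subsets of $C$. Then $F$ is locally bounded at every point of $C\times\operatorname{int}C$.*

**Proof.** Let $x_0\in C$, and let $B\subseteq C$ be a closed ball centered at $y_0\in\operatorname{int}C$. The sets
$$C_n=\{y\in B:F(x,y)\le n\text{ for all }x\in C\cap B(x_0,1/n)\}$$
are closed, convex and increasing. For fixed $y\in B$, lower semicontinuity makes $F(y,\cdot)$ bounded from below near $x_0$. Since $F(x,y)\le\sigma(y)\|x-y\|-F(y,x)$, we have $y\in C_n$ for large $n$. By Lemma 2.4, $y_0\in\operatorname{int}C_n$ for some $n$. □

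The new point is that the neighborhood of $x_0$ shrinks with $n$. Theorem 3.1 contains Proposition 3.6, Theorem 3.8 and Corollaries 3.9 and 3.10 of [3]. For operators we can say more.

**Theorem 3.2.** *Let $T$ be $\sigma$-monotone and $x_0\in\operatorname{core}\operatorname{co}D(T)$. There are an open ball $V$ centered at $x_0$ and $L\geq0$ such that:*

(i) *$\|x^*\|\le L$ and $\sigma_T(x)\le2L$ whenever $x\in V$ and $x^*\in T(x)$;*

(ii) *for every $x\in V$ there is $x^*\in X^*$ with $\|x^*\|\le L$ that satisfies (2) with $s=2L$.*

**Proof.** (i) Consider the increasing closed convex sets
$$C_n=\{z:\langle y^*,z-y\rangle\le n(1+\|y-x_0\|)\text{ for all }(y,y^*)\in\operatorname{gr}(T)\}.$$
If $(z,z^*)\in\operatorname{gr}(T)$, then $\langle y^*,z-y\rangle\le(\|z^*\|+\sigma(z))\|z-y\|$. So the convex set $\bigcup_nC_n$ contains $D(T)$. By Lemma 2.4, $\overline B(x_0,4r)\subseteq C_n$ for some $n$ and some $r\in(0,1]$. Put $V=B(x_0,r)$ and $L=3n/r$.

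Let $(y,y^*)\in\operatorname{gr}(T)$. If $\|y-x_0\|\le2r$, then $\overline B(y,2r)\subseteq C_n$, which gives $\|y^*\|\le L$. If $\|y-x_0\|>2r$ and $x\in V$, then $1+\|y-x_0\|\le(1/r+2)\|x-y\|$. In both cases,
$$\langle y^*,x-y\rangle\le L\|x-y\|\quad\text{for all }x\in V.\tag{4}$$
The first case bounds $T$ on $V$, and (4) then gives $\sigma_T\le2L$ on $V\cap D(T)$.

(ii) For $x\in X$ define $f_x(b)=\langle y^*,y-x\rangle+\sigma(y)\|y-x\|$ on $\operatorname{gr}(T)$. By (1),
$$q(b-b')\ge-\sigma(y)\|y-x\|-\sigma(y')\|y'-x\|.\tag{5}$$
Together with (3), this gives, for every probability measure $\mu$,
$$\int f_x\,d\mu\ge\langle u_\mu^*,u_\mu-x\rangle.\tag{6}$$
Integrating (5) in $b$ alone, with $b'=(z,z^*)\in\operatorname{gr}(T)$, gives
$$\langle u_\mu^*,z-x\rangle\le\int f_x\,d\mu+\langle z^*,z-u_\mu\rangle+\sigma(z)\|z-x\|.$$
Let $C_m'$ be the set of those $z\in X$ for which
$$\langle u_\mu^*,z-x\rangle\le\int f_x\,d\mu+m(1+\|u_\mu-x\|)$$
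for all probability measures $\mu$ and all $x\in B(x_0,1)$. These sets are closed, convex and increasing, and we have just seen that they cover $D(T)$. Hence $\overline B(x_0,2\rho)\subseteq C_m'$ for some $m$ and some $\rho\in(0,r]$.

Fix $x\in B(x_0,\rho)$, and write $\Phi=\int f_x\,d\mu$ and $d=\|u_\mu-x\|$. Then $\rho\|u_\mu^*\|\le\Phi+m(1+d)$, while $\Phi\ge-d\|u_\mu^*\|$ by (6). Therefore
$$\Phi\ge-\frac{md(1+d)}{\rho+d}\ge-\frac m\rho\,d.$$
Apply Lemma 2.3 to the family $(y-x,f_x(b))$ and $k=(m/\rho)\|\cdot\|$. We obtain $x^*$ with $\|x^*\|\le m/\rho$ and
$$\langle y^*-x^*,y-x\rangle\ge-\sigma(y)\|y-x\|\quad\text{on }\operatorname{gr}(T).$$
Now replace $V$ by $B(x_0,\rho)$ and $L$ by $\max\{L,m/\rho\}$. By (4), the left side is also at least $-2L\|y-x\|$. □

Part (i) contains [3, Corollary 3.11]. Part (ii) extends Rockafellar's description [13] of the interior of the domain.

**Corollary 3.3.** *If $T$ is maximal $\sigma$-monotone, then $\operatorname{core}\operatorname{co}D(T)=\operatorname{int}D(T)$. If this set is nonempty, then $\overline{D(T)}$ is convex.*

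**Proof.** The equality follows from Theorem 3.2(ii) and Lemma 2.2. If the set is nonempty, then $\operatorname{int}\operatorname{co}D(T)$ is contained in $D(T)$ and dense in $\operatorname{co}D(T)$. □

We now turn to domains that may have empty interior. For monotone operators on reflexive spaces, convexity of $\overline{D(T)}$ is obtained from resolvents. Here there are two obstacles: the error term in (2) depends on the unknown point $x$, and (2) requires a finite $s$ although $\sigma$ may be unbounded. The next lemma deals with the first.

**Lemma 3.4.** *If $X$ is P-convex, there is $\kappa\in(0,1/2]$ such that every measure $\mu$ on $\{y\in X:\|y\|\ge1\}$ satisfies*
$$\frac12\iint\|y-y'\|\,d\mu\,d\mu\le|\mu|\int(\|y\|-\kappa)\,d\mu .$$

**Proof.** By homogeneity we may assume $|\mu|=1$. Put $\hat y=y/\|y\|$ and take $N,\delta$ from Definition 2.5. Integrating the inequality $\sum_{i<j}(2-\|\hat y_i-\hat y_j\|)\ge\delta$ against $\mu^{\otimes N}$ gives
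$$\iint\|\hat y-\hat y'\|\,d\mu\,d\mu\le2-2\kappa,\qquad\text{where }\kappa=\min\Big\{\frac12,\frac{\delta}{N(N-1)}\Big\}.$$
It remains to use $\|y-y'\|\le(\|y\|-1)+\|\hat y-\hat y'\|+(\|y'\|-1)$. □

**Theorem 3.5.** *If $X$ is P-convex and $T$ is maximal $\sigma$-monotone, then $\overline{D(T)}$ is convex.*

**Proof.** Suppose not. Then some point of $\operatorname{co}D(T)$ lies outside $\overline{D(T)}$. Maximal $\sigma$-monotonicity is preserved when we translate and dilate the variable in both $T$ and $\sigma$, and when we add a constant to $T$. We may thus assume that
$$\|y\|\ge1\quad\text{for all }y\in D(T)\tag{7}$$
and that $b_{\pi}=0$ for some probability measure $\pi$. Let $s_0$ be the maximum of $\sigma(y)$ on the support of $\pi$, and set
$$A=\Big|\int q\,d\pi\Big|+s_0\int\|y\|\,d\pi,\qquad K=A+s_0.$$
Integrating (1) against $\pi$ in one variable yields
$$q(b)\ge-A-\min\{\sigma(y),s_0\}\|y\|\quad\text{for all }b\in\operatorname{gr}(T).\tag{8}$$

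*Step 1: an estimate for small measures, however large $\sigma$ is on their support.* Let $\nu$ be a measure with $m:=\int\|y\|\,d\nu\le1/3$. By (7), $p:=|\nu|\le m$. We claim that
$$\Delta:=q(b_\nu)-\int q\,d\nu\le K.\tag{9}$$
Suppose $\Delta>K$. Choose $s_1\ge s_0$ bounding $\sigma(y)$ on the support of $\nu$. Let $c=(z,z^*)\in\operatorname{gr}(T)$ and $\tau=\min\{\sigma(z),s_1\}$. Using (8), (1) and (7), we get
$$\begin{aligned}
q(c-b_\nu)&=\Delta+(1-p)q(c)+\int q(c-b)\,d\nu\\
&\ge s_0-(1-p)\min\{\tau,s_0\}\|z\|-\tau(p\|z\|+m)\\
&= s_0+(1-p)(\tau-s_0)^+\|z\|-\tau(\|z\|+m)\\
&\ge\tfrac23\tau-\tau(\|z\|+m)\\
&\ge-\tau(\|z\|-m)\ \ge\ -\tau\|z-u_\nu\|.
\end{aligned}$$
By Lemma 2.2, $u_\nu\in D(T)$. Since $\|u_\nu\|\le1/3$, this contradicts (7), and (9) follows.

If $m>0$, apply (9) to $\nu/(3m)$. This gives
$$q(b_\nu)\le3m\int q\,d\nu+9m^2K\le3m\Big(\int q\,d\nu+K\Big).$$
From (3) and $0\le3m-p\le3m$ we conclude that
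$$-\frac12\iint q(b-b')\,d\nu\,d\nu\le3m\Big(\Big(\int q\,d\nu\Big)^++K\Big).\tag{10}$$
This also holds when $m=0$.

*Step 2: truncation of $\sigma$.* Take $\kappa$ from Lemma 3.4 and define
$$s=36K+1,\qquad w(y)=\min\{\sigma(y),s\}(\|y\|-\kappa),\qquad g(b)=q(b)+w(y).$$
We claim that every probability measure $\mu$ with $\int g\,d\mu<0$ satisfies
$$q(b_\mu)\le\int g\,d\mu.\tag{11}$$

By (8) and $\|y\|-\kappa\ge\|y\|/2$,
$$g(b)\ge-K+\tfrac12\big(\min\{\sigma(y),s\}-s_0\big)^+\|y\|.$$
Thus $g\ge-K$ everywhere. Since $s\ge4s_0$, we also have $g(b)\ge-K+s\|y\|/8$ when $\sigma(y)>s/2$. Let $\mu_t$ be the restriction of $\mu$ to $\{b:\sigma(y)>t\}$. From $\int g\,d\mu<0$ we obtain
$$|\mu_{s/2}|\le\int\|y\|\,d\mu_{s/2}\le\frac{8K}s\le\frac13,\qquad\int q\,d\mu_s\le\int g\,d\mu_s\le K.$$
Put $m=\int\|y\|\,d\mu_s\le1/3$.

In (3), we estimate the pairs with $\sigma(y)>s$ and $\sigma(y')>s$ by (10), applied to $\mu_s$. We estimate all other pairs by (1). Then Lemma 3.4 gives
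$$\begin{aligned}
q(b_\mu)-\int q\,d\mu&\le6Km+\frac12\iint\min\{\sigma(y),\sigma(y'),s\}\|y-y'\|\,d\mu\,d\mu\\
&=6Km+\int_0^s\Big(\frac12\iint\|y-y'\|\,d\mu_t\,d\mu_t\Big)dt\\
&\le6Km+\int_0^s|\mu_t|\,I(t)\,dt,
\end{aligned}$$
where $I(t)=\int(\|y\|-\kappa)\,d\mu_t\geq 0$. We have $\int_0^sI(t)\,dt=\int w\,d\mu$ and $|\mu_t|\le1$. For $s/2<t<s$ we have moreover $|\mu_t|\le1/3$ and $I(t)\ge m/2$. Hence
$$q(b_\mu)-\int q\,d\mu\le6Km+\int w\,d\mu-\frac{sm}6\le\int w\,d\mu,$$
which is (11).

*Step 3: a point of the domain near $0$.* We use separation as in Simons' treatment of monotone operators on reflexive spaces [15]. For $\lambda>0$, let
$$k(u,u^*)=\frac\lambda2\|u\|^2+\frac1{2\lambda}\|u^*\|^2.$$
Since $k\ge|q|$, Step 2 shows that $\int g\,d\mu+k(b_\mu)\ge0$ for every probability measure $\mu$.

As $X$ is reflexive, each continuous linear functional on $X\times X^*$ has the form $[\cdot,c]$ with $c\in X\times X^*$, and $k^*(-[\cdot,c])=k(c)$. Lemma 2.3 therefore provides $c=(v,v^*)$ such that
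$$g(b)-[b,c]\ge k(c)\quad\text{for all }b\in\operatorname{gr}(T).$$
Integration against $\pi$ gives $\lambda\|v\|^2/2\le\int g\,d\pi$. The right side does not depend on $\lambda$, so for large $\lambda$ we have $\|v\|\le\kappa$. Then, for all $b\in\operatorname{gr}(T)$,
$$q(b-c)\ge-w(y)+k(c)+q(c)\ge-w(y)\ge-\min\{\sigma(y),s\}\|y-v\|.$$
By Lemma 2.2, $v\in D(T)$, which contradicts (7). □

We can now characterize the interior of the domain.

**Theorem 3.6.** *Let $T$ be maximal $\sigma$-monotone. Suppose that $X$ is P-convex, or that $\operatorname{core}\operatorname{co}D(T)\neq\emptyset$, or that $\overline{D(T)}$ is convex. For $x_0\in X$ the following are equivalent:*

(i) *$x_0\in\operatorname{core}\operatorname{co}D(T)$;*

(ii) *$x_0\in\operatorname{int}D(T)$;*

(iii) *$x_0\in\overline{D(T)}$, and both $T$ and $\sigma_T$ are locally bounded at $x_0$.*

**Proof.** Corollary 3.3 and Theorem 3.2 give (i)⇔(ii)⇒(iii). In all three cases $\overline{D(T)}$ is convex, by Theorem 3.5 and Corollary 3.3. So for (iii)⇒(ii) we can adapt Veselý's argument [3, 12].

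Let $U$ be an open ball centered at $x_0$ on which $T$ and $\sigma_T$ are bounded by $M$. Let $x\in U\cap\overline{D(T)}$. There is a net $(x_\alpha,x_\alpha^*)$ in $\operatorname{gr}(T)$ with $x_\alpha\in U$, $x_\alpha\to x$, and $x_\alpha^*$ weak\* convergent to some $x^*$. For $(y,y^*)\in\operatorname{gr}(T)$,
$$\langle y^*-x_\alpha^*,y-x_\alpha\rangle\ge-\min\{M,\sigma(y)\}\|y-x_\alpha\|.$$
The net is bounded, so we may pass to the limit, and Lemma 2.2 gives $x\in D(T)$. Thus $U\cap\overline{D(T)}\subseteq D(T)$.

If $U\not\subseteq\overline{D(T)}$, then $U$ meets the boundary of $\overline{D(T)}$. By the Bishop–Phelps theorem, support points are dense in this boundary. Hence there are $z\in U\cap D(T)$ and $w^*\ne0$ with $\langle w^*,y-z\rangle\le0$ on $D(T)$. Replacing $T(z)$ by $T(z)+\mathbb R_+w^*$ preserves (1). By maximality $T(z)$ is unbounded, a contradiction. Therefore $U\subseteq D(T)$. □

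If $\sigma$ is real-valued and upper semicontinuous on $\overline{D(T)}$, then $\sigma_T\le\sigma$ is locally bounded. So Theorem 3.6 and its proof contain [3, Theorem 3.14], and in P-convex spaces they remove its convexity hypothesis.

## 4. Sharpness of the assumptions

The first example shows that $\sigma_T$ cannot be left out of Theorem 3.6(iii). In particular, the assumption on $\sigma$ in [3, Theorem 3.14] cannot simply be deleted.

**Example 4.1.** *On $\mathbb R^2$ with the maximum norm, there is a maximal $\sigma$-monotone operator $T$, with $\overline{D(T)}$ convex, which is locally bounded at a point of $\overline{D(T)}\setminus D(T)$.*

Let $U=(-\frac18,\frac18)\times(0,\frac12)$, and put $\sigma(x)=e^{x_1}/x_2$ on $U$. For $x\in U$ and $r\in\{-\frac34,3\}$, set
$$y_r(x)=\big(x_1+r,(1+r)x_2\big),\qquad y_r^*(x)=|r|\sigma(x)\Big(1-\frac1r,-\frac1{x_2}\Big).$$
The set $U$ and the two sets $y_r(U)$ are pairwise disjoint. Define $S=0$ on $U$ and $S(y_r(x))=y_r^*(x)$.

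Fix $y=y_r(x)$ and $y^*=y_r^*(x)$. For $z\in U$, the number $u=z_1-y_1$ lies in $(\frac12,1)$ or in $(-\frac{13}4,-\frac{11}4)$, and $\|z-y\|=|u|$. Hence
$$f_y(z):=\sigma(z)\|z-y\|=\frac{\psi(z_1)^2}{z_2},\qquad\text{where }\psi(z_1)=e^{z_1/2}|u|^{1/2}.$$
Since $\psi''/\psi=(u^2+2u-1)/(4u^2)>0$, the function $f_y$ is convex on $U$. Direct computation gives $\nabla f_y(x)=y^*$ and $f_y(x)=\langle y^*,x-y\rangle$. Thus
$$\langle y^*,z-y\rangle=f_y(x)+\langle\nabla f_y(x),z-x\rangle\quad\text{for all }z\in\mathbb R^2.\tag{12}$$
By convexity, $\sigma_S\le\sigma$ on $U$.

For any other $z\in D(S)$ we have $z_2>0$. So $\langle y_r^*(x),z-y_r(x)\rangle\le0$ once $x_2$ is below a positive threshold depending on $z$, and the remaining values of $S$ are bounded. Hence $\sigma_S(z)<\infty$, and we put $\sigma(z)=\sigma_S(z)$. Let $T$ be a maximal extension of the $\sigma$-monotone operator $S$, with $\sigma$ extended accordingly. By Corollary 3.3, $\overline{D(T)}$ is convex.

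Let $z\in U$ and $z^*\in T(z)$, and take $x=z+(0,h)$. By (1), (12) and Taylor's formula,
$$r(z_1^*+z_2z_2^*)+(1+r)hz_2^*=\langle z^*,y-z\rangle\le f_y(z)-\langle y^*,z-y\rangle=O(h^2).$$
Taking $h=0$ and both values of $r$ gives $z_1^*+z_2z_2^*=0$. Letting $h\to0$ from both sides then gives $z_2^*=0$. So $T=0$ on $U$.

If $|z_1|<\frac18$ and $z_2\le0$, take $x=(z_1,h)$ with $h\downarrow0$. By (12), $\langle y^*,z-y\rangle\ge|r|\sigma(x)\to\infty$ while $y$ stays bounded, so $z\notin D(T)$. Thus $T$ is locally bounded at $0\in\overline{D(T)}\setminus D(T)$.

Next we show that reflexivity cannot replace P-convexity, even when $\sigma$ is constant. We use the theorem of Benyamini and Sternfeld [6] that the unit sphere of an infinite-dimensional normed space is a Lipschitz retract of the unit ball. The idea of placing the graph on the two sides of a slab comes from the monotone examples on $c_0$ in [8, 17]. The norm is inspired by James' renorming of $\ell^2$ without normal structure.

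**Theorem 4.2.** *Let $\beta>\sqrt2$. On a separable infinite-dimensional Hilbert space $(X,|\cdot|)$ there are a norm with $|\cdot|\le\|\cdot\|\le\beta|\cdot|$ and an operator $T$, maximal $\sigma$-monotone for this norm with $\sigma$ constant, such that:*

(i) *$\overline{D(T)}$ is not convex;*

(ii) *$T$ and $\sigma_T$ are locally bounded at a point of $D(T)\setminus\operatorname{int}D(T)$.*

**Proof.** All Hilbert norms are denoted by $|\cdot|$, and duals are identified through the inner product. Let $H=\ell^2$, with orthonormal basis $(e_i)$.

*Step 1: auxiliary maps.* Extend a Lipschitz retraction of the unit ball of $H$ onto its sphere by the identity outside the ball, and write the resulting map as $I+G$. Then $G$ is Lipschitz, say with constant $\ell$. It vanishes for $|h|\ge1$, and it satisfies $|G(h)|\le2$ and $|h+G(h)|\ge1$ everywhere.

Put $G_a(h)=aG(h/a)$ for $0<a\le1$, and $G_0=0$. Then $G_a$ is $\ell$-Lipschitz, and
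$$|G_a(h)|\le2a,\qquad|h+G_a(h)|\ge a,\qquad|G_a(h)-G_{a'}(h)|\le(\ell+2)|a-a'|.$$
For the last bound, only the case $0<a<a'$, $|h|<a'$ needs checking. There the left side is at most $a\ell|h|(1/a-1/a')+2(a'-a)$.

Let $Y$ be the $\ell^2$-sum of a sequence of copies of $H$. Let $P_n$ be the projection onto the sum $Y_n$ of the first $n$ copies. For $y\in Y$ define
$$\phi(y)=\min\{1,|y|\},\qquad g_k(y)=G_{\phi(y)}(4^ky_k),\qquad F_n(y)=\big(4^ky_k+g_k(y)\big)_{k\le n}\in Y_n.$$
With $L=2\ell+2$, the map $g_k$ is $4^kL$-Lipschitz and bounded by $2$. Moreover,
$$F_n(0)=0,\qquad|F_n(y)|\ge\sqrt n\,\phi(y).\tag{13}$$

Set $\alpha_n=2^{-n}$. We claim that for $n\le m$, $y\in Y_n$ and $y'\in Y_m$,
$$\langle F_n(y)-F_m(y'),y-y'\rangle\ge-3L|y-y'|-(\alpha_n-\alpha_m)^2.\tag{14}$$
Let $d=y-y'\neq0$ and $\theta_k=4^{k-1}L|d|$. For $k\le n$, the $k$-th component contributes at least
$$4^k|d_k|^2-\min\{4,4^kL|d|\}\,|d_k|\ge-L|d|\min\{\theta_k^{-1},\theta_k\},$$
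and $\sum_k\min\{\theta_k^{-1},\theta_k\}\le8/3$. For $n<k\le m$, the contribution is at least $4^k|d_k|^2-2|d_k|\ge-4^{-k}$. Finally,
$$\sum_{n<k\le m}4^{-k}=\frac{\alpha_n^2-\alpha_m^2}3\le(\alpha_n-\alpha_m)^2.$$
This proves (14).

*Step 2: the norm and the operator.* Put $\eta=\sqrt{\beta^2-2}$ and $c=3L/\eta$. On $X=\mathbb R\times Y\times H$ define
$$\|(t,y,h)\|=\max\Big\{|(t,y,h)|,\ \eta|y|+\sup_{i,j}\langle e_i-e_j,h\rangle\Big\}.$$
By the Cauchy–Schwarz inequality, $|\cdot|\le\|\cdot\|\le\beta|\cdot|$. Let $\operatorname{gr}(S)$ consist of $(0,(0,0,ce_1))$ and all pairs
$$\Big(\big(\pm(1+\alpha_n),\,y,\,h\big),\ \big(\pm\alpha_n,\,F_n(y),\,ce_i\big)\Big),\qquad n,i\ge1,\ y\in Y_n,\ h\in H,\tag{15}$$
where the two signs agree.

For two pairs of the form (15), with indices $n$ and $m$, the first coordinates contribute at least $(\alpha_n-\alpha_m)^2$ to the left side of (1). By (14), that left side is therefore at least
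$$-c\eta|y-y'|-c\sup_{i,j}\langle e_i-e_j,h-h'\rangle.$$
The pair at the origin is handled in the same way, using (14) with $m=n$ and $y'=0$. Thus $S$ satisfies (1) with $\sigma\equiv c$.

By Zorn's lemma, choose $T$ maximal among the extensions of $S$ that satisfy (1) with $\sigma\equiv c$. Then $T$ is also maximal in the sense of Definition 2.1. Indeed, any single pair from an extension allowed there can be adjoined to $T$ while keeping the constant $c$.

*Step 3: the graph over the slab $|t|<1$.* Let $((t,x,z),(t^*,x^*,z^*))\in\operatorname{gr}(T)$ with $|t|<1$. Choose the sign in (15) so that $\pm t^*\ge0$, and put $\rho=\pm(1+\alpha_n)-t$. Test (1) against (15) with $h=z-\lambda e_i$, where $\lambda>0$:
$$\begin{aligned}
&(\pm\alpha_n-t^*)\rho+\langle F_n(y)-x^*,y-x\rangle+\lambda\langle z^*,e_i\rangle\\
&\qquad\ge c\lambda-c\max\Big\{\sqrt{\rho^2+|y-x|^2+\lambda^2},\ \eta|y-x|+\lambda\Big\}.
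\end{aligned}$$
Let $i\to\infty$ and then $\lambda\to\infty$. Since $1-|t|\le\pm\rho\le3$, we obtain
$$\langle F_n(y)-x^*,y-x\rangle+3L|y-x|\ge|t^*|(1-|t|)-3\alpha_n\quad\text{for all }y\in Y_n.$$

Fix $N$ and $w\in Y_N$, and take $y=P_nx+w$ with $n\ge N$. As $F_n(y)\in Y_n$, we have $\langle F_n(y),y-x\rangle=\langle F_N(y),w\rangle$. Letting $n\to\infty$ gives
$$\langle F_N(x+w)-x^*,w\rangle+3L|w|\ge|t^*|(1-|t|).$$
The choice $w=0$ yields $t^*=0$. Replacing $w$ by $\delta w$, dividing by $\delta$ and letting $\delta\downarrow0$ yields
$$|F_N(x)-P_Nx^*|\le3L\quad\text{for every }N.$$
By (13), this forces $x=0$, and then $|x^*|\le3L$.

To bound $z^*$, test against (15) with $n=i=1$, $y=0$ and $h=z+\lambda d$, where $d\in H$. Dividing by $\lambda$ and letting $\lambda\to\infty$ gives $\langle ce_1-z^*,d\rangle\ge-c\sqrt2\,|d|$. Hence $|z^*|\le3c$.

We have shown that $T$ is bounded on the open slab $|t|<1$, and that every point of $D(T)$ in this slab has zero $Y$-component. Since $0\in D(T)$ and $\sigma_T\le c$, assertion (ii) holds at $0$. For $0\ne y\in Y_1$, the points $(\pm\frac32,y,0)$ belong to $D(T)$, but their midpoint is not in $\overline{D(T)}$. This proves (i). □

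By Remark 2.6, the constant $\sqrt2$ in Theorem 4.2 cannot be lowered. We do not decide the case $\beta=\sqrt2$.
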